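# A Wasserstein robust newsvendor that learns from its own sales: Thresholds for the spiral-down effect

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the underage cost is at least the overage cost, the closed-form order of the Wasserstein robust newsvendor is a sample quantile plus a safety stock proportional to the radius. We ask whether this safety stock stops the spiral-down effect that arises when past sales are treated as demand. Let demand be i.i.d. with a unique optimal order above the bottom of its support, and let the safety stocks $a_n$ decrease to zero. We prove that the orders converge to the optimum with probability one if and only if $\sum a_n/n=\infty$. If the demand distribution is smooth with positive density at the optimum, a second threshold appears at the scale of the law of the iterated logarithm. In particular, the customary radius $\theta/\sqrt n$ leads almost surely to a limit strictly below the optimum, for every $\theta$. For this radius and initial orders no smaller than the optimum, the final shortfall is at most $\varepsilon$ with probability $\varepsilon^{\kappa+o(1)}$, and we identify $\kappa$. With the Conditional Value-at-Risk (CVaR) objective, every vanishing radius lets the orders fall to a lower quantile of demand or below it.

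**KEYWORDS** Newsvendor model; distributionally robust optimization; Wasserstein distance; censored demand; spiral-down effect

## 1. Introduction

A newsvendor who does not know the demand distribution must order on the basis of records. Distributionally robust optimization (DRO) allows for errors in those records by minimizing the worst expected cost over a set of distributions. Scarf (1958) defined this set by two moments. A data-driven alternative is a Wasserstein ball around the empirical distribution (Esfahani & Kuhn, 2018).

Lee et al. (2021) solved the Wasserstein newsvendor model in closed form. For Wasserstein order $p>1$ and an underage cost above the overage cost, their order is the sample average approximation (SAA) solution plus a positive safety stock that does not depend on the data. Zhang et al. (2026) extended the formula to quantile regression. Lee et al. also ran the rule repeatedly with radius $10/\sqrt n$ after $n$ observations, and the orders converged to the true optimum. In that experiment every demand is observed, including the part that exceeds the stock.

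A retailer usually records only sales. If sales are treated as demand, a low order produces low data, which produce another low order. Feedback of this kind was analyzed by Cooper et al. (2006) in revenue management, under the name *spiral-down effect*, and by Lee et al. (2012) in newsvendor-type models. Policies that account for censoring avoid it (Huh & Rusmevichientong, 2009; Huh et al., 2011), and they can attain logarithmic regret for regular continuous demand (Besbes & Muharremoglu, 2013).

The closest studies of the uncorrected rule are offline. Hssaine and Sinclair (2024) documented its poor performance and designed a robust rule that uses the censoring level. Kumar and Mouchtaki (2026) characterized its worst-case regret exactly. In both papers the past inventory levels are fixed in advance.

The closed form suggests that robustness might repair the feedback unaided. The robust newsvendor stocks more than the sales quantile, and thus keeps testing higher levels without intending to. To the best of our knowledge, it has not been asked whether this accidental exploration is enough. We answer this question for i.i.d. demand and nonincreasing radii that tend to zero. Our contributions are the following.

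- Suppose that the optimal order is unique and that demand can fall below it. The closed-form orders converge to it with probability one exactly when the safety stocks satisfy $\sum a_n/n=\infty$ (Theorem 3.3). Thus no polynomially decaying radius suffices.
- For demand that is smooth with positive density at the optimum, Kolmogorov's integral test separates certain failure from possible success (Theorem 3.7). The failure statement requires $a_n=O(n^{-0.49})$, and the success statement requires initial orders no smaller than the optimum. The radius $\theta/\sqrt n$ fails almost surely.
- For smooth demand, the radius $\theta/\sqrt n$ and such initial orders, we find the exact power-law exponent of the final shortfall near zero (Theorem 3.11).
- With the CVaR objective at level $\beta$ and critical ratio $\tau$, the limit superior of the orders is at most the upper $(1-\beta)\tau$-quantile of demand (Theorem 4.1). This holds for every demand distribution and every vanishing radius.

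Section 2 describes the ordering process. Sections 3 and 4 treat the risk-neutral and risk-averse models. Section 5 evaluates the formulas in an example, and Section 6 concludes.

## 2. Distributionally robust ordering with sales data

Let $h>0$ and $b>0$ be the unit overage and underage costs, and let $\tau:=b/(b+h)$. For an empirical distribution $\nu$ and a radius $\theta$, the risk-neutral model is

$$\min_{x\ge0}\ \sup_{\mu:\,W_p(\mu,\nu)\le\theta}\ \mathbb E_\mu\left[h(x-\xi)^++b(\xi-x)^+\right],\tag{1}$$

where $\mu$ is a distribution on $[0,\infty)$ and $W_p$ is the Wasserstein distance of order $p\in[1,\infty)$. Put $c_1:=0$. For $p>1$ and $r:=p/(p-1)$, put

$$c_p:=\frac{b^r-h^r}{r(b+h)}\left(\frac{b^rh+h^rb}{b+h}\right)^{-1/p}.$$

For example, $c_2=(b-h)/(2\sqrt{bh})$.

**Theorem 2.1.** (Lee et al., 2021, Theorems 3.2 and 3.7). *Suppose that $b\ge h$ and, if $p>1$, that all $n$ data points are at least $\theta$. Then the $\lceil\tau n\rceil$-th smallest data point plus $c_p\theta$ is optimal in (1).*

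Demands $\xi_1,\xi_2,\ldots$ are i.i.d. and nonnegative, with distribution function $F$. The first $n_0\ge1$ orders are constants in $[0,\infty]$. An infinite order means that the demand is fully observed, so any finite uncensored history is allowed.

The sale in period $n$ is $s_n:=\min\{\xi_n,x_n\}$. Let $q_n$ be the $\lceil\tau n\rceil$-th smallest of $s_1,\ldots,s_n$. The risk-neutral decision maker orders

$$x_{n+1}=q_n+a_n,\qquad a_n:=c_p\theta_n,\qquad n\ge n_0.\tag{2}$$

**Remark 1.** Under Assumption 2.2 below, if demands and initial orders are at least $\theta_{n_0}$, then so are all sales, and (2) solves (1) in every period. If the model is posed on the real line, no such restriction is needed (Zhang et al., 2026, Theorem 1). We analyze the rule (2) itself, with no lower bound on demand.

**Assumption 2.2.** *We have $b\ge h$, and the radii $\theta_n\ge0$ are nonincreasing and tend to zero. There is a point $x^*$ such that $F(y)<\tau$ for $y<x^*$, $F(y)>\tau$ for $y>x^*$, and $\mathbb P(\xi_1<x^*)>0$.*

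The point $x^*$ is the true optimal order. We use the counts

$$N_n(y):=\#\{i\le n:\xi_i\le y\},\qquad G_n(y):=\#\{i\le n:s_i\le y\},$$

and we write $Q_n$ for the $\lceil\tau n\rceil$-th smallest of $\xi_1,\ldots,\xi_n$. Then

$$q_n\le y\iff G_n(y)\ge\tau n,\qquad Q_n\le y\iff N_n(y)\ge\tau n.$$

Moreover, $G_n\ge N_n$ and $q_n\le Q_n$. By the strong law of large numbers, $Q_n\to x^*$ almost surely.

## 3. Risk-neutral newsvendor model

Assumption 2.2 holds throughout this section. We first show that the orders always settle.

**Proposition 3.1.** *Almost surely, $q_n$ and $x_n$ converge to a common limit $x_\infty\le x^*$.*

*Proof.* Fix $y<x^*$, and let $E_y$ be the event that $q_k>y$ for all large $k$. Suppose that $q_n>y$ for some $n\ge n_0$, and that

$$N_k(y)-N_n(y)\le\tau(k-n)\quad\text{for all }k>n.\tag{3}$$

As long as the quantile exceeds $y$, so does the next order. The next sale is then at most $y$ exactly when the demand is. By induction, $G_k(y)=G_n(y)+N_k(y)-N_n(y)<\tau k$ for all $k\ge n$, so $E_y$ occurs.

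Event (3) is independent of $\xi_1,\ldots,\xi_n$. Its probability $\pi_y$ does not depend on $n$, and it is positive because $F(y)<\tau$. Hence $\mathbb P(E_y\mid\xi_1,\ldots,\xi_n)\ge\pi_y$ whenever $q_n>y$. By Lévy's zero–one law, $E_y$ occurs almost surely on the event that $q_n>y$ infinitely often.

Applying this to all rational $y<x^*$ and using $\limsup q_n\le x^*$ shows that $q_n$ converges. Since $a_n\to0$, the orders have the same limit. □

### 3.1. Convergence with probability one

Old sales hold the quantile down until the sample has grown by a constant factor. The order can therefore gain only about one safety stock each time the sample size is multiplied. To make this precise, let

$$\lambda:=\frac{1+\tau}2,\qquad\rho:=\frac\lambda\tau>1,\qquad B(m):=\sum_{k\ge0}a_{\lceil\rho^km\rceil}.$$

**Lemma 3.2.** *If $m\ge n_0$ and $G_m(y)\ge\lambda m$, then $q_n\le y+B(m)$ for all $n\ge m$.*

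*Proof.* Let $m':=\lfloor\rho m\rfloor+1$. For $m\le n<m'$ we have $G_n(y)\ge\lambda m\ge\tau n$. Thus $q_n\le y$ and $s_{n+1}\le y+a_m$. It follows that

$$G_{m'}(y+a_m)\ge\lambda m+(m'-m)\ge\lambda m'.$$

The hypothesis now holds for the pair $(m',y+a_m)$. We iterate, noting that the $k$-th starting time is at least $\rho^km$ and that $a_n$ is nonincreasing. □

**Theorem 3.3.** *For any initial orders, $\mathbb P(x_\infty=x^*)=1$ if and only if $\sum_n a_n/n=\infty$.*

*Proof.* Suppose that the series converges. By monotonicity, $B(m)=O(\sum_{n>m/\rho}a_n/n)$, so $B(m)\to0$. Choose $y<x^*$ with $F(y)>0$, and then $m\ge n_0$ with $y+B(m)<x^*$. With probability $F(y)^m>0$, the first $m$ demands are at most $y$. On this event Lemma 3.2 gives $x_\infty<x^*$.

Suppose that the series diverges. Fix $y\in[0,x^*)$, let $\eta:=(\tau-F(y))/2$, and choose an integer $R>1/\eta$. Almost surely there is an $m_0\ge n_0$ such that $N_n(y)\le(\tau-\eta)n$ for all $n\ge m_0$. We claim that, for $m\ge m_0$ and $z\le y$,

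$$x_i>z\ \text{ for }m<i\le Rm\quad\Longrightarrow\quad q_n>z\ \text{ for all }n\ge Rm.\tag{4}$$

Indeed, if $n\ge Rm$ and $x_i>z$ for $m<i\le n$, then $G_n(z)\le m+N_n(y)<\tau n$. Hence $x_{n+1}\ge q_n>z$, and (4) follows by induction on $n$.

Put $m_k:=R^km_0$, $z_0:=-1$ and $z_{k+1}:=\min\{y,\,z_k+a_{m_{k+1}}\}$. We show that $q_n>z_k$ for all $n\ge m_k$. This is clear for $k=0$. If it holds for $k$, then $x_i=q_{i-1}+a_{i-1}>z_{k+1}$ for $m_k<i\le m_{k+1}$, and (4) gives it for $k+1$.

Finally, $\sum_{m_k\le n<m_{k+1}}a_n/n\le Ra_{m_k}$, so $\sum_ka_{m_k}=\infty$. Therefore $z_k=y$ for large $k$, and $x_\infty\ge y$. Letting $y\uparrow x^*$ along a sequence completes the proof. □

### 3.2. Convergence with probability zero

The failure event in the last proof was a run of low demands at the start. We now show that, for the usual radii, ordinary sampling fluctuations eventually cause failure on almost every path. The following assumption holds in the rest of Section 3.

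**Assumption 3.4.** *There is an $f>0$ such that $F(x^*+u)=\tau+fu+O(u^2)$ as $u\to0$.*

Define

$$T_n:=N_n(x^*)-\tau n,\qquad v:=\sqrt{\tau(1-\tau)},\qquad\sigma:=v/f.$$

Then $T_n$ is a centered random walk with bounded steps of variance $v^2$. Let $H_n$ be the event that the following three bounds hold. The exponents are chosen for convenience.

- **(H1)** $|N_n(y)-nF(y)|\le n^{0.51}$ for all $y$.
- **(H2)** $|N_n(x^*)-N_n(x^*-u)-nfu|\le n^{0.3}$ for $0\le u\le n^{-0.48}$.
- **(H3)** $|T_j-T_n|\le n^{0.36}$ for $n\le j\le n+\lceil n^{0.7}\rceil$.

The Dvoretzky–Kiefer–Wolfowitz inequality controls (H1), and Hoeffding's inequality with a union bound controls (H3). Each fails with probability $O(\exp(-cn^{0.02}))$ for some $c>0$.

The count in (H2) is binomial, with mean $nfu+O(n^{0.04})$ and variance $O(n^{0.52})$. Bernstein's inequality on a grid of mesh $1/n$, together with monotonicity in $u$, bounds its failure probability by $O(\exp(-cn^{0.08}))$. With $\mathcal H_m:=\bigcap_{n\ge m}H_n$, we obtain

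$$\mathbb P(\mathcal H_m^c)\le\exp(-m^{0.01})\quad\text{for large }m.\tag{5}$$

In particular, almost surely $\mathcal H_m$ holds for all large $m$.

The next lemma is the main step. It shows that a single small dip of the order below $x^*$ becomes permanent.

**Lemma 3.5.** (Lock-in). *Suppose that $a_n=O(n^{-0.49})$. There is a deterministic $m_1$ with the following property. If $m\ge m_1$ and $m^{-0.6}\le g\le m^{-0.49}$, then on $\mathcal H_m$*

$$T_m\ge mf(a_m+4g)\quad\Longrightarrow\quad\limsup_n x_n\le x^*-g.$$

*Proof.* All estimates are for large $m$ and are uniform in $g$. Put $K:=\lceil m^{0.7}\rceil$ and $y:=x^*-3g$.

First, the dip lasts for $K$ periods. Let $u:=a_m+3g=O(m^{-0.49})$. For $m\le n\le m+K$, (H2) and (H3) give

$$N_n(x^*-u)-\tau n\ \ge\ T_m-m^{0.36}-(m+K)fu-n^{0.3}\ \ge\ mfg-O(m^{0.36})\ >\ 0,$$

because $mg\ge m^{0.4}$. Thus $q_n\le Q_n\le x^*-u$, and so $x_{n+1}\le y$.

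Second, the sales censored during the dip hold the quantile down for much longer. By (H3), the number of periods $i\in(m,m+K]$ with $\xi_i>x^*$ is

$$(1-\tau)K-(T_{m+K}-T_m)\ge(1-\tau)K/2.$$

For $n\ge m+K$, each of these periods is counted by $G_n(y)$ but not by $N_n(y)$. Let

$$M:=\left\lfloor\frac{(1-\tau)K}{16fg}\right\rfloor,$$

which is of order at least $m^{1.19}$ and at most $m^{1.3}$. Since $F(y)\ge\tau-4fg$, (H1) gives, for $m+K\le n\le M$,

$$G_n(y)-\tau n\ \ge\ \frac{(1-\tau)K}2-4fgM-M^{0.51}\ \ge\ \frac{(1-\tau)K}4-O(m^{0.663})\ >\ 0.$$

Hence $q_n\le y$ throughout this range.

Third, by time $M$ the remaining safety stocks are too small to close the gap. Let $M_0:=\lfloor(1-\lambda)M\rfloor$, so that $M_0\ge m+K$. Every sale in the periods $(M_0,M]$ is at most $y+a_{M_0}$. Therefore $G_M(y+a_{M_0})\ge\lambda M$, and Lemma 3.2 yields

$$\limsup_n x_n\le y+a_{M_0}+B(M)=x^*-3g+O(M^{-0.49}).$$

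Since $M^{-0.49}/g=O(m^{-0.343}g^{-0.51})=O(m^{-0.037})$, the right side is at most $x^*-g$. □

In the other direction, censoring cannot push the order below a level that the uncensored rule never crosses.

**Lemma 3.6.** *Suppose that the initial orders are at least $z$, and that $Q_n+a_n\ge z$ for all $n\ge n_0$. Then all orders are at least $z$.*

*Proof.* If $x_1,\ldots,x_n\ge z$, then $s_i\ge\min\{\xi_i,z\}$ for $i\le n$. Hence $q_n\ge\min\{Q_n,z\}$ and $x_{n+1}\ge z$. The result follows by induction. □

For a positive nondecreasing sequence $\varphi$, let

$$I(\varphi):=\sum_n\frac{\varphi_n}{n}e^{-\varphi_n^2/2}.$$

We use two classical results.

- Kolmogorov's test states that $T_n>v\sqrt n\,\varphi_n$ holds infinitely often with probability one if $I(\varphi)=\infty$, and with probability zero otherwise (Feller, 1946).
- Harris's (1960) inequality states that increasing events of independent random variables are nonnegatively correlated.

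**Theorem 3.7.** *Under Assumptions 2.2 and 3.4, let $\varphi$ be positive and nondecreasing.*

*(i) Suppose that $a_n\le\sigma\varphi_n/\sqrt n$ for large $n$, that $a_n=O(n^{-0.49})$, and that $I(\varphi)=\infty$. Then $x_\infty<x^*$ almost surely, for any initial orders.*

*(ii) Suppose that $a_n\ge\sigma\varphi_n/\sqrt n$ for large $n$, that $I(\varphi)<\infty$, and that the initial orders are at least $x^*$. Then $\mathbb P(x_\infty=x^*)>0$.*

*Proof.* (i) Replacing $\varphi$ by $\max\{\varphi,1\}$ preserves the hypotheses. Then $\psi:=\varphi+1/\varphi$ is nondecreasing and $\varphi^2\le\psi^2\le\varphi^2+3$, so $I(\psi)=\infty$. Almost surely there are arbitrarily large $m$ for which $\mathcal H_m$ holds and $T_m>v\sqrt m\,\psi_m$.

For such $m$, (H1) implies $v\varphi_m\le m^{0.01}$. Consequently, if $m$ is large,

$$T_m\ \ge\ v\sqrt m\,\varphi_m+v^2m^{0.49}\ \ge\ mf\left(a_m+4m^{-0.6}\right).$$

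Lemma 3.5 gives $x_\infty\le x^*-m^{-0.6}$.

(ii) Convergence of $I(\varphi)$ forces $\varphi_n\to\infty$. Replacing $\varphi_n$ by $\min\{\varphi_n,n^{0.01}\}$ preserves the hypotheses. The sequence $\psi:=\varphi-1/\varphi$ is nondecreasing and eventually positive. Since $\varphi^2-2\le\psi^2\le\varphi^2$ for large $n$, its test series converges. Thus, almost surely,

$$T_n\le v\sqrt n\,\varphi_n-vn^{0.49}\quad\text{for large }n.$$

With $u:=\sigma\varphi_n/\sqrt n$, (H2) then gives

$$N_n(x^*-u)-\tau n\le-vn^{0.49}+n^{0.3}<0.$$

Hence $Q_n+a_n>x^*$ for all large $n$, almost surely.

Choose $m$ such that the event $\{Q_n+a_n\ge x^*\text{ for all }n\ge m\}$ has positive probability. The event $\{\xi_1,\ldots,\xi_m>x^*\}$ also has positive probability, and both are increasing in the demands. By Harris's inequality, they occur together with positive probability. On their intersection, Lemma 3.6 applies with $z=x^*$. □

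Applying Theorems 3.3 and 3.7 to the standard radii gives three regimes.

**Corollary 3.8.** *Under Assumptions 2.2 and 3.4, let $p>1$, $b>h$ and $\theta>0$, and let the initial orders be at least $x^*$. Then $\mathbb P(x_\infty=x^*)$ is as follows. The values $0$ and $1$ hold for arbitrary initial orders.*

| Radius $\theta_n$ for large $n$ | Condition | Probability |
|---|---|---|
| $\theta n^{-\gamma}$ | $\gamma\ge1/2$ | $0$ |
| $\theta\sqrt{(\log\log n)/n}$ | $c_p\theta\le\sqrt2\,\sigma$ | $0$ |
| $\theta\sqrt{(\log\log n)/n}$ | $c_p\theta>\sqrt2\,\sigma$ | in $(0,1)$ |
| $\theta n^{-\gamma}$ | $0<\gamma<1/2$ | in $(0,1)$ |
| $\theta(\log n)^{-\gamma}$ | $\gamma>1$ | in $(0,1)$ |
| $\theta(\log n)^{-\gamma}$ | $0<\gamma\le1$ | $1$ |

If $p=1$ or $b=h$, then $a_n=0$, and Theorem 3.7(i) shows that the probability is zero for every radius.

The radii that guarantee convergence are expensive. The excess expected cost of an order $x$ is $e(x):=(b+h)\int_{x^*}^x(F(y)-\tau)\,dy$. We define the regret as $\mathrm{Reg}_n:=\sum_{n_0<i\le n}e(x_i)$.

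**Corollary 3.9.** *Under Assumptions 2.2 and 3.4, with positive probability $\mathrm{Reg}_n$ is not $O(n/\log^4n)$.*

*Proof.* Assumption 3.4 gives $e(x)\ge c\min\{(x-x^*)^2,1\}$ for some $c>0$. If $\sum a_n/n<\infty$, then Theorem 3.3 shows that the regret is linear with positive probability.

Let $\sum a_n/n=\infty$. Consider a path on which (H1) eventually holds and $\mathrm{Reg}_n=O(n/\log^4n)$. Put $g_n:=(\log n)^{-5/4}$. The number of $i\le n$ with $x_i\le x^*-g_n$ is $O(n(\log n)^{-3/2})=o(ng_n)$. For large $n$, therefore,

$$G_n(x^*-g_n)\le N_n(x^*-g_n)+o(ng_n)<\tau n,$$

and so $q_n>x^*-g_n$.

It follows that $x_{i+1}-x^*\ge a_n-g_{\lceil n/2\rceil}$ for $n/2\le i<n$. The regret bound then forces $a_n=O(g_n)$. This contradicts the divergence of $\sum a_n/n$. □

### 3.3. Size of the final shortfall

We now take $\theta_n=\theta/\sqrt n$. Failure is then certain, but the constant $\theta$ affects the size of the shortfall $x^*-x_\infty$. The relevant parameter is

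$$A:=\frac{c_p\theta}{\sigma},$$

the safety stock measured in standard errors of the sample quantile.

For real $A$, let $\kappa(A)$ be the smallest positive zero of $\kappa\mapsto D_\kappa(-A)$, where $D_\kappa$ is the parabolic cylinder function. Equivalently, $\kappa(A)/2$ is the principal Dirichlet eigenvalue of $-\frac12(\partial_u^2-u\,\partial_u)$ on $(-\infty,A)$. The function $\kappa$ is continuous and decreasing, with $\kappa(0)=1$ and $\kappa(A)\to0$ as $A\to\infty$.

A standard Brownian motion $Z$ satisfies the classical square-root boundary estimate

$$\mathbb P\left(Z_t\le A\sqrt t\ \text{ for }1\le t\le M\right)=M^{-\kappa(A)/2+o(1)},\qquad M\to\infty.\tag{6}$$

See Uchiyama (1980), and Breiman (1967) for the two-sided version. We need (6) for the random walk $T_n$.

**Lemma 3.10.** *Let $L:=\lceil(\log M)^{200}\rceil$. For every real $A$,*

$$\mathbb P\left(T_n\le vA\sqrt n\ \text{ for }L\le n\le M\right)=M^{-\kappa(A)/2+o(1)}.$$

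*Proof.* Komlós et al. (1976) give a coupling and a constant $C$ such that

$$\mathbb P\Big(\max_{n\le M}|T_n-vZ_n|>C\log M+t\Big)\le Ce^{-t/C}.$$

Combine this with the Gaussian bound on the oscillation of $Z$ over unit intervals. We obtain $\sup_{t\le M}|T_{\lfloor t\rfloor}-vZ_t|\le(\log M)^2$, outside an event whose probability is smaller than every power of $1/M$.

Fix $\delta>0$, and note that $(\log M)^2=o(\sqrt L)$. Up to that negligible error, the required probability lies between the two probabilities that $Z_t\le(A\mp\delta)\sqrt t$ on $[L,M]$. By scaling and (6), these equal $(M/L)^{-\kappa(A\mp\delta)/2+o(1)}$. Since $L=M^{o(1)}$, letting $\delta\downarrow0$ proves the lemma. □

**Theorem 3.11.** *Under Assumptions 2.2 and 3.4, let $\theta_n=\theta/\sqrt n$, and let the initial orders be at least $x^*$. Then*

$$\lim_{\varepsilon\downarrow0}\frac{\log\mathbb P(x^*-x_\infty\le\varepsilon)}{\log\varepsilon}=\kappa(A).$$

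*Proof.* Fix $\delta>0$. In both parts, $M$ is of the order of a power of $1/\varepsilon$, and $L$ is as in Lemma 3.10. By (5), $\mathbb P(\mathcal H_L^c)$ is smaller than every power of $\varepsilon$.

For the upper bound, take $M:=\lfloor(\sigma\delta/(8\varepsilon))^2\rfloor$. Suppose that $\mathcal H_L$ holds and that $T_m>v(A+\delta)\sqrt m$ for some $m\in[L,M]$. With $g:=\sigma\delta/(4\sqrt m)$ we have

$$mf(a_m+4g)=v(A+\delta)\sqrt m.$$

For small $\varepsilon$, Lemma 3.5 applies and gives $x^*-x_\infty\ge g\ge2\varepsilon$. Hence, by Lemma 3.10,

$$\mathbb P(x^*-x_\infty\le\varepsilon)\le\varepsilon^{\kappa(A+\delta)+o(1)}.$$

For the lower bound, take $M:=\lceil\varepsilon^{-2-\delta}\rceil$ and define

$$\begin{aligned}E_1&:=\{T_n<0\text{ for }1\le n\le L\},\\E_2&:=\{T_n\le v(A-\delta)\sqrt n\text{ for }L\le n\le M\},\\E_3&:=\{Q_n>x^*-\varepsilon\text{ for all }n\ge M\}.\end{aligned}$$

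If $T_L<0$, then a cyclic shift of the first $L$ steps has only negative partial sums. One starts just after the last maximum of $T_0=0,T_1,\ldots,T_L$. Thus $\mathbb P(E_1)\ge\mathbb P(T_L<0)/L\ge1/(3L)$ for large $L$.

Both $E_1$ and $E_2$ are increasing in the demands. Harris's inequality and Lemma 3.10 give

$$\mathbb P(E_1\cap E_2)\ge M^{-\kappa(A-\delta)/2+o(1)}.$$

By Hoeffding's inequality, $\mathbb P(E_3^c)\le\sum_{n\ge M}\exp(-nf^2\varepsilon^2/2)$, which is smaller than every power of $\varepsilon$.

Now consider the event $E_1\cap E_2\cap E_3\cap\mathcal H_L$. For $n\le L$ we have $Q_n>x^*$. For $L\le n\le M$, (H2) with $u=a_n$ gives

$$N_n(x^*-a_n)-\tau n\le-v\delta\sqrt n+n^{0.3}<0,$$

so $Q_n+a_n>x^*$. Together with $E_3$, this shows that $Q_n+a_n\ge x^*-\varepsilon$ for all $n$. Lemma 3.6 yields $x_\infty\ge x^*-\varepsilon$. Therefore

$$\mathbb P(x^*-x_\infty\le\varepsilon)\ge\varepsilon^{(1+\delta/2)\kappa(A-\delta)+o(1)}.$$

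Letting $\delta\downarrow0$ in the two bounds completes the proof. □

**Remark 2.** For SAA the exponent is $\kappa(0)=1$. A positive safety stock makes it strictly smaller, so robustness makes very small shortfalls polynomially more likely. Any finite uncensored history leaves the exponent unchanged.

## 4. Risk-averse newsvendor model

For $\beta\in(0,1)$, we replace the expectation in (1) by

$$\mathrm{CVaR}^\beta_\mu(X):=\min_{\alpha\in\mathbb R}\left\{\alpha+\frac1{1-\beta}\mathbb E_\mu(X-\alpha)^+\right\}.$$

For $n\ge n_0$, let $x_{n+1}$ be any minimizer of the resulting model, with radius $\theta_n$ and the empirical distribution $\nu_n$ of $s_1,\ldots,s_n$ as center. Put

$$\tau_1:=(1-\beta)\tau,\qquad\tau_2:=\tau+(1-\tau)\beta.$$

For a known continuous and strictly increasing $F$, the optimal order is $(1-\tau)F^{-1}(\tau_1)+\tau F^{-1}(\tau_2)$ (Gotoh & Takano, 2007). Sales never exceed orders, so the upper quantile in this formula cannot be learned. We show that its contribution disappears entirely. Assumptions 2.2 and 3.4 are not needed.

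**Theorem 4.1.** *For any $F$ on $[0,\infty)$, any $b,h>0$, any $p\in[1,\infty)$ and any radii $\theta_n\to0$, almost surely*

$$\limsup_nx_n\ \le\ u^*:=\inf\{y:F(y)>(1-\beta)\tau\}.$$

*Proof.* The cost is $\max\{b,h\}$-Lipschitz in demand, and $W_1\le W_p$. Hence, for every order, the worst-case CVaR exceeds the CVaR under $\nu_n$ by at most $\max\{b,h\}\theta_n/(1-\beta)$. Thus $x_{n+1}$ minimizes the CVaR under $\nu_n$ up to an error $O(\theta_n)$.

The cost is nonnegative, so we may restrict attention to $\alpha\ge0$. Following the two-quantile structure of Gotoh and Takano, set $u:=x-\alpha/h$ and $w:=x+\alpha/b$. Then $x=(1-\tau)u+\tau w$. The objective in $(x,\alpha)$ equals $(hU_n(u)+bV_n(w))/(1-\beta)$, where

$$U_n(u):=\mathbb E_{\nu_n}(u-\xi)^+-\tau_1u,\qquad V_n(w):=\mathbb E_{\nu_n}(\xi-w)^++(1-\tau_2)w.$$

These convex functions have right derivatives $G_n(u)/n-\tau_1$ and $G_n(w)/n-\tau_2$. They are minimized at empirical quantiles satisfying $0\le u\le w$, which correspond to a feasible pair $(x,\alpha)$. Consequently,

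$$x_{n+1}=(1-\tau)u_n+\tau w_n,$$

where $u_n$ and $w_n$ minimize $U_n$ and $V_n$ up to $O(\theta_n)$.

If $\liminf G_n(y)/n>\tau_1$, then the slope of $U_n$ on $[y,\infty)$ is eventually bounded below by a positive constant. Hence $\limsup u_n\le y$. The same statement holds for $w_n$ with $\tau_2$.

Since $G_n\ge N_n$, the strong law gives $\limsup u_n\le u^*$ and $\limsup w_n<\infty$. Thus $\bar x:=\limsup x_n$ is finite. For $y>\bar x$, all but finitely many sales are at most $y$, so $G_n(y)/n\to1$. It follows that $\limsup w_n\le\bar x$. Therefore $\bar x\le(1-\tau)u^*+\tau\bar x$, that is, $\bar x\le u^*$. □

## 5. Numerical illustration

We evaluate the formulas at the parameters of Lee et al. (2021), without simulation. Demand is normal with mean 100 and standard deviation 20, with negative values set to zero. We take $h=1$, $p=2$ and $\theta_n=10/\sqrt n$. The columns $A$ and $\kappa(A)$ refer to rule (2), and the last two columns use $\beta=0.9$.

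| $b$ | $x^*$ | $\sigma$ | $A$ | $\kappa(A)$ | True CVaR order | Bound $u^*$ |
|---|---|---|---|---|---|---|
| 1 | 100.0 | 25.1 | 0 | 1 | 100.0 | 67.1 |
| 3 | 113.5 | 27.3 | 0.21 | 0.84 | 122.2 | 71.2 |
| 9 | 125.6 | 34.2 | 0.39 | 0.72 | 139.2 | 73.2 |
| 19 | 132.9 | 42.3 | 0.49 | 0.66 | 147.6 | 73.8 |

With demand data, the risk-neutral orders converge to $x^*$ in all four cases. With sales data, they converge almost surely to a smaller value. The risk-averse loss is substantial. For $b=19$, the decision maker should order 147.6, but in the long run orders at most 73.8.

## 6. Conclusions

We studied whether the safety stock in the closed-form Wasserstein order compensates for treating sales as demand. Under Assumption 2.2, it does so with certainty exactly when $\sum a_n/n$ diverges. For smooth demand, such radii have nearly linear regret along a sequence of horizons, whereas the radius $\theta/\sqrt n$ fails almost surely. With the CVaR objective, no vanishing radius keeps the orders above the lower quantile $u^*$.

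These results concern stationary demand and a rule that keeps all past sales and ignores stock-outs. They indicate that censoring should be corrected in the center of the Wasserstein ball, since a deterministic radius is a poor substitute. Radii that respond to observed stock-outs, and systems with inventory carryover, remain to be studied.
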